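\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\supp}{\operatorname{supp}}

\title{Variational Structure in the Delayed Logistic\\ and Kaplan--Yorke Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a population responds to its average size over a past window of time, it can oscillate with a period of exactly twice that window. Nakata found such a solution of the logistic equation with uniformly distributed delay. However, its uniqueness and stability were left open. Recently, Regis showed that the period-two orbits of momentum optimizers are the critical points of a mechanical action, whose Hessian constrains their stability. Here we carry this idea over to delay equations, where we find actions that increase along \textit{every} solution. We show that the logistic equilibrium attracts all positive solutions up to its Hopf threshold. Beyond the threshold, Nakata's orbit is the only stable periodic orbit, and it attracts an open and dense set of initial histories. We also obtain global convergence results for Kaplan--Yorke equations with several delays, with distributed delays, and in any dimension.
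\end{abstract}

\section{Introduction}
\label{sec:intro}

Negative feedback that acts on outdated information tends to overshoot and oscillate. Usually the period depends on the strength of the feedback. For some equations, however, it is locked to the delay. A basic example is the logistic equation with uniformly distributed delay:
\begin{equation}
\dot x(t) = r\,x(t)\Bigl(1-\int_0^1 x(t-s)\,ds\Bigr), \qquad r>0.
\label{eq:logistic}
\end{equation}
It also arises as a limit of an epidemic model with temporary immunity.

The equilibrium $x\equiv1$ loses stability at $r=\pi^2/2$. For every larger $r$, \citet{nakata2018} constructed a solution of period two from a conservative ODE, following a method of \citet{ky1974}. He observed numerically that it attracts many solutions, and he posed its uniqueness and stability as an open problem \citep[Section 5]{nakata2018}. The obstacle is that the ODE only describes solutions that are already known to be periodic.

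Recently, \citet{regis2026} studied a similar situation in optimization. Heavy-ball momentum is dissipative, yet its period-two orbits are those of a conservative integrator. Extending the \textit{edge coupling} of \citet{litman2026}, he identified these orbits with the critical points of a mechanical action. He then read a stability condition for the dissipative dynamics from the inertia of its Hessian.

Here we introduce \textit{window couplings}, which play the same role for delay equations. They turn out to be Lyapunov functionals as well, so they control the global dynamics. For \cref{eq:logistic}, we prove the following.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*,itemsep=2pt]
\item If $r\le\pi^2/2$, every positive solution converges to $1$.
\item For each odd $k\ge1$ with $k^2\pi^2<2r$, there is exactly one positive periodic orbit $\Gamma_k$ of minimal period $2/k$. There are no other nonconstant positive periodic orbits. Every positive solution converges to $1$ or is asymptotic to a single solution on some $\Gamma_k$.
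\item Let $r>\pi^2/2$. Each $\Gamma_k$ is hyperbolic and has at least $k-1$ Floquet multipliers outside the unit circle. Nakata's orbit $\Gamma_1$ is exponentially orbitally stable. Its basin is open and dense among positive continuous histories.
\end{enumerate}

\subsection{Contributions}

This paper contributes:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item An action for \cref{eq:logistic} that increases along all solutions (\cref{sec:coupling}).
\item A classification of all limit sets, giving the sharp threshold for global attractivity (\cref{sec:orbits}).
\item A solution of Nakata's stability problem through the inertia of the Hessian (\cref{sec:hessian}).
\item A parallel theory for Kaplan--Yorke equations with symmetric delay distributions (\cref{sec:ky}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{Period-locked solutions.} \citet{ky1974} studied $\dot w(t)=-\sum_{j=1}^n f(w(t-j))$ with $f$ odd. They constructed solutions of period $2(n+1)$ for $n=1,2$, and \citet{nussbaum1978} treated general $n$. \citet{guoyu2005} found such solutions in higher dimension by critical point theory. \citet{kennedy2014} and \citet{nakata2018,nakata2022} constructed them for distributed delays. \citet{lu2026} and \citet{heliu2026} study their bifurcations. These works concern existence, multiplicity and bifurcation. To our knowledge, the action has not been used to control nonperiodic solutions of these equations.

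\textbf{Global dynamics.} Much more is known for scalar equations with a \textit{single} discrete delay, where the number of sign changes cannot increase. Results include stability \citep{ky1975}, density of slow oscillations \citep{walther1981}, a Poincar\'e--Bendixson theorem \citep{mps1996}, and a classification of periodic orbits and their unstable dimensions for odd feedback \citep{lopez2020}. We claim no novelty in that case. The discrete-delay counterparts of (A1) and of the uniqueness of $\Gamma_1$ are the conjectures of Wright and Jones, proved with computer assistance by \citet{vdbj2018} and \citet{jaquette2019}. The sign-counting theory does not cover \cref{eq:logistic} or several delays. Closest in spirit to our approach is \citet{levin1964}, whose Lyapunov functional requires a convex kernel vanishing at the maximal delay.

\textbf{Actions and stability.} Our starting point is the work of \citet{litman2026} and \citet{regis2026}, continued by \citet{regischewi2026}. The link between the Hessian of an action and linear stability appears in \citet{mackay1983}. Convexity arguments that force short periods are known for threshold networks \citep{goles1980,poljak1986}, and the inequality for odd monotone feedback behind \cref{sec:ky} is of the kind used by \citet{zames1968}. We also borrow the dual action of \citet{clarke1980}, the inertia argument of \citet{stein1952}, the uniqueness argument of \citet{brezis1986}, and the convergence method of \citet{simon1983}.

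\section{The Window Coupling}
\label{sec:coupling}

We first recall the edge coupling. We then give its counterpart for the logistic equation.

\subsection{Recap of the Edge Coupling}

For gradient descent on a loss $L$ with step size $\eta$, the edge coupling is
\begin{equation*}
\mathcal{A}_\eta(w,w')=L(w)+L(w')-\frac{1}{2\eta}|w-w'|^2 .
\end{equation*}
It is a potential energy minus a kinetic energy. Stationarity in $w$ says that $w$ is mapped to $w'$, and stationarity in $w'$ says that the step is then undone.

In a symmetric setting it is also monotone. Let $L$ be even and convex, and let
\begin{equation*}
D_L(a,b)=L(a)-L(b)-\nabla L(b)\cdot(a-b)\ge0
\end{equation*}
be its Bregman divergence. Substituting $\nabla L(w_t)=(w_t-w_{t+1})/\eta$ gives
\begin{equation}
\tfrac12\mathcal{A}_\eta(w_{t+1},-w_{t+1})-\tfrac12\mathcal{A}_\eta(w_t,-w_t)=D_L(-w_{t+1},w_t).
\label{eq:gd-monotone}
\end{equation}
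So the action grows by an amount that measures the failure of the symmetry $w_{t+1}=-w_t$. We look for the same structure in delay equations.

\subsection{The Logistic Window Coupling}

The state of \cref{eq:logistic} at time $t$ is the \textit{window} $x_t(s)=x(t-1+s)$, $s\in[0,1]$. We prescribe a positive continuous window on $[0,1]$ and solve for $t\ge1$. Throughout, $y=\log x$. Since $\dot y\le r$, both $x$ and $\dot y$ are bounded on bounded time intervals, so solutions are global and positive.

For a positive window $x\in H^1(0,1)$, define the window coupling
\begin{equation}
\Cc(x)=\int_0^1\Bigl(2r\,x^2-\frac{\dot x^2}{x}\Bigr)ds+2\bigl(x(0)+x(1)\bigr)v+\frac{v^3}{3r},
\qquad v=r\Bigl(1-\int_0^1x\,ds\Bigr).
\label{eq:C}
\end{equation}
Consider a solution whose initial window lies in $H^1$. Every solution has such a window after one unit of time. Abbreviate $x=x(t)$, $x_-=x(t-1)$ and $b=\dot y(t-1)$. Then
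\begin{equation*}
\dot x=xv,\qquad \dot x_-=x_-b,\qquad \dot v=r(x_--x).
\end{equation*}
The function $t\mapsto\Cc(x_t)$ is absolutely continuous, with derivative
\begin{equation*}
2r(x^2-x_-^2)-xv^2+x_-b^2+2(x_-b+xv)v+2r(x_-^2-x^2)+(x_--x)v^2 .
\end{equation*}
Everything cancels except $x_-(v+b)^2$. We obtain the central identity:
\begin{equation}
\frac{d}{dt}\,\Cc(x_t)=x(t-1)\,\bigl(\dot y(t)+\dot y(t-1)\bigr)^2\ \ge\ 0 .
\label{eq:C-monotone}
\end{equation}

\subsection{Centered Coordinates}

Call a positive solution on $\R$ \textit{reciprocal} if $x(t)x(t-1)$ equals a constant $\rho^2$, where $\rho>0$. These are the solutions along which $\Cc$ is constant. In the centered coordinates $x=\rho e^{u}$, they are characterized by
\begin{equation}
u(t+1)=-u(t),\qquad \ddot u=-2r\rho\sinh u,\qquad \rho\int_0^1\cosh u\,dt=1 .
\label{eq:centered}
\end{equation}
The first condition is reciprocity. The second is $\ddot y=r(x_--x)$, and the third is $\dot y(1)+\dot y(2)=0$. Conversely, \cref{eq:centered} implies
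\begin{equation*}
2\dot u(t)=\int_{t-1}^t\ddot u=-2r\rho\int_{t-1}^t\sinh u=2r\Bigl(1-\int_{t-1}^t x\Bigr),
\end{equation*}
which is \cref{eq:logistic}.

\subsection{Critical Points}
\label{sec:critical}

We claim that the critical points of $\Cc$ are exactly the windows of reciprocal solutions. Critical windows are smooth by the usual bootstrap. Put $E=2r(x(0)+x(1))+v^2$. Integrating by parts gives
\begin{equation}
D\Cc(x)\chi=\int_0^1\bigl(2\ddot y+\dot y^2+4rx-E\bigr)\chi\,ds+2\bigl(v-\dot y(1)\bigr)\chi(1)+2\bigl(v+\dot y(0)\bigr)\chi(0).
\label{eq:first-variation}
\end{equation}
The two ends of the window behave like the two arguments of $\mathcal{A}_\eta$. Stationarity at the right end is the delay equation. Stationarity at the left end says that the growth rate has been reversed.

On a reciprocal solution, both boundary terms vanish. Moreover, $2\ddot y+\dot y^2+4rx=\dot u^2+4r\rho\cosh u$. This quantity is conserved and equals $E$ at $s=1$, so the window is critical.

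Conversely, let $x$ be critical and put $\rho^2=x(0)x(1)$. Multiply the interior equation by $\dot x$, integrate, and evaluate the constant at $s=1$. This yields $\dot y^2=E-2r(x+\rho^2/x)$. Substituting back, $u=\log(x/\rho)$ solves $\ddot u=-2r\rho\sinh u$ with $(u,\dot u)(1)=-(u,\dot u)(0)$. It therefore extends to $\R$ with $u(t+1)=-u(t)$. The difference $\dot u(t)-r(1-\int_{t-1}^tx)$ then has zero derivative and vanishes at $t=1$, which proves the claim.

\section{Period-Two Orbits}
\label{sec:orbits}

We now list the reciprocal solutions, and show that they account for every limit set.

\subsection{Classification}
\label{sec:classification}

For $k=1$, the following computation is Nakata's, in different coordinates. For $a>0$, let $U_a$ solve $\ddot U=-\sinh U$ with $U(0)=0$ and $\dot U(0)=2a$. By conservation of energy, we may write $\sinh(U/2)=a\sin\theta$ and $\dot U=2a\cos\theta$. Then
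\begin{equation*}
\dot\theta=q(\theta)\coloneqq\sqrt{1+a^2\sin^2\theta},\qquad \cosh U=2q^2-1 .
\end{equation*}
The half-period of $U_a$ is $\tau(a)=\int_0^\pi q^{-1}d\theta$, and $\tau'(a)<0$. Define
\begin{equation*}
R(a)\coloneqq\frac{\tau(a)}{2}\int_0^{\tau(a)}\cosh U_a\,dt
=\frac12\int_0^\pi\!\!\int_0^\pi\Bigl(\frac{q(\theta)}{q(\theta')}+\frac{q(\theta')}{q(\theta)}\Bigr)d\theta\,d\theta'-\frac{\tau(a)^2}{2}.
\end{equation*}
As $a$ increases from $0$ to $\infty$, the ratio $q(\theta)/q(\theta')$ moves monotonically from $1$ to $\sin\theta/\sin\theta'$. So the double integral is nondecreasing, and it diverges by monotone convergence. Hence
\begin{equation}
R'(a)>0,\qquad R(0^+)=\pi^2/2,\qquad R(\infty)=\infty .
\label{eq:R}
\end{equation}

Every nonzero solution of the ODE in \cref{eq:centered} has the form $u(t)=U_a(\omega t+\vartheta)$ with $\omega=\sqrt{2r\rho}$. The first condition says that $\omega=k\tau(a)$ for an odd $k$. The third then becomes
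\begin{equation*}
k^2R(a)=r .
\end{equation*}
By \cref{eq:R}, this has one root if $k^2\pi^2<2r$, and none otherwise. The reciprocal solutions thus consist of the equilibrium and finitely many orbits $\Gamma_k$, where $\Gamma_k$ has minimal period $2/k$.

\subsection{Convergence}
\label{sec:convergence}

Let $x$ be any positive solution. Since $\dot y\le r$, we have $x(t-s)\ge e^{-r}x(t)$ for $t\ge2$ and $s\in[0,1]$. Thus $\dot y\le r(1-e^{-r}x)$, and $x$ is bounded above. It follows that $\dot y\ge-B$ for some $B>0$. The same reasoning gives $\dot y\ge r(1-e^{B}x)$ for $t\ge2$, so $x$ is bounded away from zero.

Consequently $y$, $\dot y$, $\ddot y$ and $\Cc(x_t)$ are bounded for $t\ge2$. By \cref{eq:C-monotone}, the function $\dot y(t)+\dot y(t-1)$ is square integrable. It is also Lipschitz, so it tends to zero.

By Arzel\`a--Ascoli, the windows $x_t$ are precompact in $C^1$. Every limit of time translates of $x$ is a reciprocal solution. The $\omega$-limit set is connected and invariant, so it is either the equilibrium or a single $\Gamma_k$. A periodic orbit is its own limit set, so there are no others.

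This proves (A1). It also proves (A2), apart from convergence to a \textit{single} solution on $\Gamma_k$, which will follow from hyperbolicity.

\section{Stability and the Hessian}
\label{sec:hessian}

For heavy ball, \citet{regis2026} showed that stability determines the inertia of the Hessian. Because $\Cc$ is monotone, we can also argue in the other direction.

We use the following standard fact about autonomous $C^1$ delay equations (\citealp[Chapter 10]{hale1993}; \citealp[Chapter XIV]{diekmann1995}). A periodic orbit is \textit{hyperbolic} if its only multiplier on the unit circle is $1$, with algebraic multiplicity one. A solution that converges to a hyperbolic orbit is asymptotic to a single solution on it. A hyperbolic orbit with no multiplier outside the unit circle is exponentially orbitally stable.

\subsection{Linearization of the Time-Two Map}

Fix a solution $x=e^y$ on $\Gamma_k$. A perturbation $\xi$ of $y$ evolves by
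\begin{equation}
\dot\xi(t)=-r\int_{t-1}^t x(s)\xi(s)\,ds .
\label{eq:linearized}
\end{equation}
Let $M$ send the window of $\xi$ on $[0,1]$ to its window on $[2,3]$. It is the $k$-th power of the monodromy operator. The nonlinear time-two map is $C^1$ from $C[0,1]$ to $C^1[0,1]$. So $M$ is compact on $H^1$, and it has the same nonzero spectrum there as on $C[0,1]$.

By \cref{sec:critical}, we have $\Cc(e^{y+\xi})=\Cc(e^y)+Q(\xi)+o(\|\xi\|_{H^1}^2)$ for a bounded quadratic form $Q$. Integrating \cref{eq:C-monotone} over $[1,3]$ and comparing second-order terms gives
\begin{equation}
Q(M\xi)-Q(\xi)=\int_1^3x(t-1)\bigl(\dot\xi(t)+\dot\xi(t-1)\bigr)^2dt .
\label{eq:stein}
\end{equation}
If the right-hand side vanishes, then $\xi(t)+\xi(t-1)$ is constant on $[1,3]$, and so $M\xi=\xi$.

\subsection{Inertia}
\label{sec:inertia}

We state the next step abstractly, since we will use it twice. Let $M$ be a compact operator and $Q$ a bounded quadratic form on a real Banach space. Let $n_+(Q)$ be the largest dimension of a subspace on which $Q$ is positive definite. Assume:
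\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $Q(M\xi)\ge Q(\xi)$, with equality only if $M\xi=\xi$;
\item $\ker(M-I)$ lies in the null space of the bilinear form of $Q$.
\end{enumerate}
We claim that \textit{the only possible eigenvalue of $M$ on the unit circle is $1$, that it is semisimple, and that exactly $n_+(Q)$ eigenvalues lie outside the circle}, counted with algebraic multiplicity.

Extend $Q$ to a Hermitian form, which preserves both assumptions. If $M\xi=\lambda\xi$ with $\xi\neq0$ and $|\lambda|=1$, then $Q(M\xi)=Q(\xi)$, so $\lambda=1$. If $(M-I)^2\xi=0$, then $M\xi-\xi$ is a null vector by (ii). Again $Q(M\xi)=Q(\xi)$, so $M\xi=\xi$.

The space therefore splits as $X_s\oplus\ker(M-I)\oplus X_u$, according to the spectrum inside, on and outside the circle. On $X_s$, we have $Q(\xi)\le\lim_n Q(M^n\xi)=0$. By (ii), $Q\le0$ on $X_s\oplus\ker(M-I)$. For nonzero $\xi\in X_u$, we have $Q(\xi)>Q(M^{-1}\xi)\ge\lim_n Q(M^{-n}\xi)=0$. Hence $n_+(Q)=\dim X_u$.

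\subsection{Hyperbolicity}

Return to $\Gamma_k$, where \cref{eq:stein} gives (i). We will show that $\ker(M-I)$ is spanned by $\dot y$. Since $\dot y$ is tangent to a curve of critical points, this gives (ii). The inertia claim then shows that $\Gamma_k$ is hyperbolic, which completes (A2).

Let $M\xi=\xi$. By \cref{eq:stein}, we have $\xi=\sigma+\zeta$ with $\sigma$ constant and $\zeta(t+1)=-\zeta(t)$. Differentiating \cref{eq:linearized}, and using $\dot\xi(1)+\dot\xi(2)=0$, we obtain
\begin{equation}
\ddot\zeta=-2r\rho\,(\sigma\sinh u+\zeta\cosh u),\qquad \int_0^1(\sigma\cosh u+\zeta\sinh u)\,dt=0 .
\label{eq:kernel}
\end{equation}
Consider the family $u=U_a(\omega t+\vartheta)$, $\rho=\omega^2/(2r)$. Its parameters $(a,\omega,\vartheta)$ are local coordinates for the data $(\rho,u(0),\dot u(0))$. So the first equation says that $(\sigma,\zeta)$ is the derivative of $(\log\rho,u)$ along some curve in this family. Put $p=k\tau(a)/\omega$, which equals $1$ at the base point. Along the curve,
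\begin{equation*}
u(t+p)=-u(t),\qquad p\rho\int_0^p\cosh u\,dt=\frac{k^2R(a)}{r}.
\end{equation*}
Since $\zeta(t+1)=-\zeta(t)$, differentiating the first identity gives $dp=0$. Differentiating the second and using \cref{eq:kernel} gives $R'(a)\,da=0$. Thus $da=0$ by \cref{eq:R}, and then $d\omega=0$. Only the phase varies, so $\xi$ is a multiple of $\dot y$.

\subsection{The Hessian of the Window Coupling}

It remains to find the positive directions of $Q$. On $\Gamma_k$, choose the phase so that $\dot u(0)=\dot u(1)=0$. Then $v=0$. Write $x=\psi^2$, and perturb $\psi$ by a function $\phi$ that vanishes at both ends. On windows with these end values, \cref{eq:C} reads
\begin{equation*}
\Cc=\int_0^1\bigl(2r\psi^4-4\dot\psi^2-E\psi^2\bigr)ds+E+\frac{v^3}{3r},
\end{equation*}
with $E=2r(x(0)+x(1))$ held fixed. The last term is of third order in $\phi$. Therefore
\begin{equation}
Q(2\phi/\psi)=\int_0^1\bigl((12r\psi^2-E)\phi^2-4\dot\phi^2\bigr)ds .
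\label{eq:dirichlet}
\end{equation}
Criticality gives $4\ddot\psi+4r\psi^3-E\psi=0$. Differentiating, $\phi=\dot\psi$ solves $4\ddot\phi+(12r\psi^2-E)\phi=0$. It vanishes at both ends and has exactly $k-1$ interior zeros. By Sturm's oscillation theorem, the form in \cref{eq:dirichlet} has $k-1$ positive directions. So $\Gamma_k$ has at least $k-1$ unstable multipliers.

The same expansion holds at the equilibrium, where $\psi=1$ and $E=4r$. There, $\phi=\sin\pi s$ is a positive direction whenever $r>\pi^2/2$.

The stability of $\Gamma_1$ now follows by elimination. Every $H^1$ window starts a solution along which $\Cc$ is nondecreasing and tends to its value at the equilibrium or on some $\Gamma_k$. The largest of these finitely many values is therefore the \textit{global maximum} of $\Cc$. For $r>\pi^2/2$, we have just excluded the equilibrium and all $k\ge3$. So $\Gamma_1$ is the maximizer, and $n_+(Q)=0$ there. It is exponentially orbitally stable, and in particular its basin is open.

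The equilibrium has a characteristic root with positive real part when $r>\pi^2/2$. This is shown by \citet[Proposition 2]{nakata2018}, and it also follows from (B2) below. So every solution outside the basin of $\Gamma_1$ is asymptotic to a linearly unstable solution. In \cref{app:density}, we show that such solutions form a meager set. This completes (A3).

\section{The Kaplan--Yorke Action}
\label{sec:ky}

The identity in \cref{eq:C-monotone} is special to the logistic equation. When the feedback is odd, a window coupling exists for every symmetric delay distribution and in every dimension.

\subsection{Symmetric Delays}

Let $L\in C^2(\R^d)$ be even, with $\nabla^2L\succ0$. Let $\mu$ be a positive measure on $(0,P)$ with mass $0<m<\infty$, invariant under $s\mapsto P-s$. Consider
\begin{equation}
\dot w(t)=-\int\nabla L\bigl(w(t-s)\bigr)\,d\mu(s),
\label{eq:ky}
\end{equation}
with a continuous initial window on $[0,P]$. The equation of Kaplan and Yorke has $d=1$, $\mu=\delta_1+\dots+\delta_n$ and $P=n+1$. Call a solution \textit{antiperiodic} if $w(t+P)=-w(t)$. This includes the zero solution.

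Define a kernel and a compact self-adjoint operator on $L^2(0,P)$:
\begin{equation*}
\kappa(s)=\frac m2-\mu\bigl((0,|s|]\bigr),\qquad Kg(t)=\int_0^P\kappa(t-s)g(s)\,ds .
\end{equation*}
The symmetry of $\mu$ gives $\kappa(P-s)=-\kappa(s)$ for almost every $s\in(0,P)$. For a continuous function $g$ of time, put $z(t)=\int_0^P\kappa(s)g(t-s)\,ds$. By Fubini's theorem,
\begin{equation}
\dot z(t)=\frac m2\bigl(g(t)+g(t-P)\bigr)-\int g(t-s)\,d\mu(s).
\label{eq:z}
\end{equation}
If $g$ is antiperiodic, then $z=Kg$ on $[0,P]$. So $Kg$ is the unique antiperiodic antiderivative of $-\mu*g$. In particular, the antiperiodic solutions are exactly the solutions of $w=K\nabla L(w)$.

It also follows that $K$ has the eigenfunctions $e^{\pm ij\pi t/P}$ for odd $j\ge1$, with eigenvalues
\begin{equation*}
\lambda_j=\frac{P}{j\pi}\int\sin\frac{j\pi s}{P}\,d\mu(s).
\end{equation*}
Since $|\sin j\theta|\le j\sin\theta$ on $(0,\pi)$, the largest is $\lambda_1>0$.

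\subsection{Window Coupling as Dual Action}

Let $L^*$ be the convex conjugate of $L$. For a window $w$ on $[0,P]$, put $g=\nabla L(w)$ and define
\begin{equation*}
\Vc(w)=J(g)-\frac1m\bigl|w(P)-Kg(P)\bigr|^2,\qquad J(g)=\frac12\langle g,Kg\rangle-\int_0^PL^*(g)\,ds .
\end{equation*}
Here $J$ is a dual action in the sense of Clarke and Ekeland, with $\nabla J(g)=Kg-w$. If the window is replaced by a single iterate, with $m=\eta$ and $K=\eta/2$, the formula becomes $L(w)-|w|^2/\eta$. This is exactly $\frac12\mathcal{A}_\eta(w,-w)$. We claim:

\begin{enumerate}[label=\textbf{(B\arabic*)},leftmargin=*]
\item Every bounded solution satisfies $w(t)+w(t-P)\to0$. In particular, every periodic solution is antiperiodic. If $L$ is real analytic, every bounded solution is asymptotic to a single antiperiodic solution. All solutions are global and bounded if $L(w)\le\frac b2|w|^2+C$ for some $0<b<1/\lambda_1$.
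\end{enumerate}

To prove this, follow a solution and let a minus subscript denote evaluation at $t-P$. The boundary term of $\Vc$ is $-|c(t)|^2/m$, where $c=w-z$. By \cref{eq:z},
\begin{equation}
\dot c=-\frac m2(g+g_-).
\label{eq:c}
\end{equation}
So the boundary term has derivative $c\cdot(g+g_-)$. By the antisymmetry of $\kappa$, the term $\frac12\langle g,Kg\rangle$ has derivative $z\cdot(g+g_-)$. Using $L^*(g)=w\cdot g-L(w)$ and the evenness of $L$, we arrive at the analogue of \cref{eq:gd-monotone}:
\begin{equation}
\frac{d\Vc}{dt}=w\cdot(g+g_-)-L^*(g)+L^*(g_-)=D_L\bigl(-w(t),\,w(t-P)\bigr).
\label{eq:V-monotone}
\end{equation}
Along a bounded solution, $\Vc$ is bounded, and the right-hand side dominates a positive multiple of $|w+w_-|^2$. So $w+w_-$ is square integrable and eventually Lipschitz, and it tends to zero. Every limit of time translates is therefore an antiperiodic solution. The analytic case is deferred to \cref{app:analytic}.

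Under the growth condition, $L^*(g)\ge|g|^2/(2b)-C$. Hence
\begin{equation}
\Vc\le-\tfrac12\bigl(b^{-1}-\lambda_1\bigr)\|g\|_2^2-|c|^2/m+CP .
\label{eq:coercive}
\end{equation}
As $\Vc$ never decreases, $\|g\|_2$ and $c$ stay bounded. So does $w=c+z$.

\subsection{Inertia of the Dual Action}

Fix an antiperiodic solution, and let $H(t)=\nabla^2L(w(t))$, which has period $P$. The linearized equation is $\dot\xi=-\mu*(H\xi)$. Let $M$ advance its windows by $P$ and change their sign. Then $M$ is compact, and $M^2$ is the linearized time-$2P$ map. We claim:

\begin{enumerate}[label=\textbf{(B\arabic*)},leftmargin=*,start=2]
\item The number of eigenvalues of $M$ outside the unit circle equals the number of eigenvalues of $H^{1/2}KH^{1/2}$ above $1$. The only possible eigenvalue of $M$ on the circle is $1$, and it is semisimple.
\end{enumerate}

Both $\nabla J$ and $c$ vanish at $w$, so $w$ is a critical point of $\Vc$. With $\gamma=H\xi$, the second-order term is
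\begin{equation*}
Q(\xi)=Q_0(\xi)-\frac1m\bigl|\xi(P)-K\gamma(P)\bigr|^2,\qquad Q_0(\xi)=\frac12\bigl\langle\gamma,(K-H^{-1})\gamma\bigr\rangle .
\end{equation*}
Because $H$ has period $P$, the computation in \cref{eq:V-monotone} gives $\dot Q=\frac12(\xi+\xi_-)\cdot H(\xi+\xi_-)$ along linearized solutions. This is assumption (i) of \cref{sec:inertia}. If $M\xi=\xi$, then $\xi=K\gamma$, which gives (ii).

It remains to check that $n_+(Q)$ equals the index $n_+(Q_0)$ on $L^2$. We have $Q\le Q_0$, with equality on the subspace of continuous $\xi$ with $\xi(P)=K\gamma(P)$. This subspace is dense in $L^2$, because the constraint can be met by adding a bounded narrow spike at $P$. So the two indices agree.

\subsection{The Scalar Equation}
\label{sec:scalar}

Now let $d=1$ and $f=L'$. Assume that $f(w)/w$ is strictly decreasing for $w>0$, with limit less than $1/\lambda_1$. Assume also that
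\begin{equation}
G(t,s)\coloneqq\kappa(t-s)-\frac2m\kappa(t)\kappa(s)\ \ge\ 0\quad\text{almost everywhere on }(0,P)^2 .
\label{eq:G}
\end{equation}
This holds for the delays $1,\dots,n$, for any two delays of equal weight, and for every symmetric unimodal density (\cref{app:examples}). We claim:

\begin{enumerate}[label=\textbf{(B\arabic*)},leftmargin=*,start=3]
\item If $\lambda_1f'(0)\le1$, every solution tends to zero. If $\lambda_1f'(0)>1$, exactly one antiperiodic solution is positive on $(0,P)$, and its orbit $\Lambda$ is exponentially orbitally stable. Zero and all other periodic orbits are then linearly unstable. If $f$ is also real analytic, the basin of $\Lambda$ is open and dense.
\end{enumerate}

All solutions are bounded by (B1). A nonzero antiperiodic solution satisfies
\begin{equation*}
0<\langle g,w\rangle=\langle g,Kg\rangle\le\lambda_1\|g\|_2^2<\lambda_1f'(0)\langle g,w\rangle .
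\end{equation*}
This settles the first case. From now on, let $\lambda_1f'(0)>1$. Zero is then unstable by (B2).

\paragraph{Existence.} By \cref{eq:coercive} and Arzel\`a--Ascoli, the antiperiodic solutions with $\Vc\ge\Vc(0)$ form a compact set. So $\Vc$ attains its maximum among antiperiodic solutions. By \cref{eq:V-monotone} and (B1), this is its maximum over all windows. At a maximizer, $n_+(Q)=0$, that is, $K\preceq H^{-1}$. In particular, the maximizer is not zero.

\paragraph{Shape.} Let $w$ be \textit{any} nonzero antiperiodic solution with $K\preceq H^{-1}$. We show that a nonzero $\xi\in\ker(M-I)$ with $\xi(0)=0$ has one strict sign almost everywhere on $(0,P)$.

Write $G$ also for the integral operator, so that $G\preceq K\preceq H^{-1}$. Since $\int_0^P\kappa\gamma=\xi(0)=0$, we have $\xi=G\gamma$. By \cref{eq:G},
\begin{equation*}
\langle\gamma,H^{-1}\gamma\rangle=\langle\gamma,G\gamma\rangle\le\langle|\gamma|,G|\gamma|\rangle\le\langle\gamma,H^{-1}\gamma\rangle .
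\end{equation*}
Thus $|\gamma|$ lies in the kernel of the nonnegative operator $H^{-1}-G$. So does the positive part of $\gamma$, giving $G\gamma^+=\xi^+$. Hence the kernel $G$ vanishes almost everywhere on $A^c\times A$, where $A=\{\xi>0\}$. By \cref{app:irreducible}, $A$ is null or has full measure. The same holds for $-\xi$, which proves the assertion.

Apply this to $\xi=\dot w$, after moving the time origin to a zero of $\dot w$. Then $w$ is strictly monotone over an interval of length $P$. Its zeros are therefore spaced exactly $P$ apart, and a translate of $w$ is positive on $(0,P)$.

\paragraph{Uniqueness.} Let $w_1,w_2$ be antiperiodic solutions that are positive on $(0,P)$. They vanish at $0$, so $w_i=Gg_i$. Let $h(w)=w/f(w)$, which is strictly increasing. Integrate the inequality
\begin{equation*}
2g_2(t)g_2(s)\le g_2(t)^2\,\frac{g_1(s)}{g_1(t)}+g_2(s)^2\,\frac{g_1(t)}{g_1(s)}
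\end{equation*}
against $G$ to obtain $\int g_2^2\,h(w_2)\le\int g_2^2\,h(w_1)$. Exchanging the indices and adding gives
\begin{equation*}
\int_0^P(g_2^2-g_1^2)\bigl(h(w_2)-h(w_1)\bigr)\,dt\le0 .
\end{equation*}
The integrand is positive wherever $w_1\ne w_2$, so $w_1=w_2$. Thus $\Lambda$ is the only orbit with $K\preceq H^{-1}$. All others are unstable by (B2).

\paragraph{Stability.} Take the solution on $\Lambda$ that is positive on $(0,P)$. If $\ker(M-I)$ had dimension at least two, it would contain a nonzero $\xi$ with $\xi(0)=0$. We may assume that $\xi>0$ almost everywhere. The symmetry of $G$ gives
\begin{equation*}
\int_0^P\bigl(f(w)-wf'(w)\bigr)\xi\,dt=\langle g,G\gamma\rangle-\langle Gg,\gamma\rangle=0 .
\end{equation*}
But $f(w)-wf'(w)$ is nonnegative for $w>0$ and vanishes on no interval. This contradiction and (B2) show that $\Lambda$ is hyperbolic, hence exponentially stable. For analytic $f$, the density of its basin follows from (B1) and \cref{app:density}.

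\section{Conclusion}

We have shown that the conservative structure behind period-locked oscillations also governs the solutions that are not periodic. For the logistic equation with uniform delay, this settles Nakata's problem for every growth rate. For Kaplan--Yorke equations, it gives a substitute for sign counting that works with several delays and in higher dimension.

\paragraph{Future work.} We do not know whether (B3) holds without \cref{eq:G}, or whether its density statement holds without analyticity.

\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Worked Examples}
\label{app:examples}

We verify \cref{eq:G} for three families. Put $N(s)=\mu((0,s])$. For $0<s<t<P$,
\begin{equation*}
G(t,s)=\bigl[N(t)-N(s)-N(t-s)\bigr]+2N(s)\Bigl(1-\frac{N(t)}{m}\Bigr).
\end{equation*}
It therefore suffices that $N$ be superadditive on $(0,P)$.

\subsection{Consecutive Delays}

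For $\mu=\delta_1+\dots+\delta_n$, we have $N(s)=\lfloor s\rfloor$, which is superadditive. Here $\lambda_1=\frac{n+1}{\pi}\cot\frac{\pi}{2n+2}$. For instance, consider
\begin{equation*}
\dot w(t)=-\alpha\sum_{j=1}^n\tanh w(t-j).
\end{equation*}
If $0<\alpha\le\frac{\pi}{n+1}\tan\frac{\pi}{2n+2}$, every solution tends to zero. For every larger $\alpha$, a single orbit of minimal period $2(n+1)$ attracts an open and dense set of histories.

\subsection{Unimodal Densities}

Let $\mu$ have a symmetric density that is nondecreasing on $(0,P/2)$. Among subintervals of $(0,P)$ with a given length, those at the ends carry the least mass. This is superadditivity. The uniform density on $(0,1)$ has $\lambda_1=2/\pi^2$. With $L(w)=rw^2/2$, it gives the linearization of \cref{eq:logistic} at the equilibrium.

\subsection{Two Arbitrary Delays}

Let $\mu=\delta_a+\delta_b$ with $0<a<b$ and $P=a+b$. Then $\kappa$ equals $1$, $0$ and $-1$ on $(0,a)$, $(a,b)$ and $(b,P)$. We need $\kappa(t-s)\ge\kappa(t)\kappa(s)$ for $s<t$. If the product is $1$, then $t-s<a$, so the left side is $1$. If the left side is $-1$, then $s<a$ and $t>b$, so the product is $-1$. In all other cases, the left side is nonnegative and the product is nonpositive.

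\section{Deferred Proofs}

This appendix supplies the three arguments postponed in the main text.

\subsection{Irreducibility of the Kernel}
\label{app:irreducible}

Suppose that $G=0$ almost everywhere on $A^c\times A$. Since $G$ is symmetric, $\mathbf 1_A(t)=\mathbf 1_A(s)$ for almost every $(t,s)$ with $G(t,s)>0$. Let $a=\inf\supp\mu$, so that $0\le a\le P/2$.

On $(a,P-a)$, we have $|\kappa|<m/2$ locally uniformly. Also, $\kappa(t-s)\to m/2$ as $s\to t$. So $G>0$ near each diagonal point of this interval, and $\mathbf 1_A$ is almost everywhere constant there.

On the triangle $0<t<a<s<t+a$, we have $G(t,s)=m/2-\kappa(s)>0$. So $\mathbf 1_A$ is almost everywhere constant on $(0,2a)$. By reflection, the same holds on $(P-2a,P)$. Either one of these three intervals is all of $(0,P)$, or they overlap and cover it. Hence $A$ is null or has full measure.

\subsection{Convergence for Analytic Potentials}
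\label{app:analytic}

Let $L$ be real analytic. Below, $C$ denotes positive constants that may change from line to line.

\paragraph{A gradient inequality.} Let $g_*=\nabla L(w_*)$ for an antiperiodic solution $w_*$. We first show that there is $\theta\in(0,\frac12]$ such that
\begin{equation}
|J(g)-J(g_*)|^{1-\theta}\le C\,\|\nabla J(g)\|_2
\label{eq:LS}
\end{equation}
for all continuous $g$ uniformly close to $g_*$. For analytic functions of finitely many variables, this is the \L ojasiewicz inequality. We reduce to that case.

Near the range of $g_*$, the function $L^*$ is analytic and $\nabla^2L^*\succeq2\beta I$ for some $\beta>0$. Let $K_0$ be a truncation of $K$ to finitely many Fourier modes, with $\|K-K_0\|\le\beta$ on $L^2$. Define
\begin{equation*}
F(g)=K_0g-\nabla J(g)=\nabla L^*(g)-(K-K_0)g .
\end{equation*}
On a small uniform ball about $g_*$, we have $\|F(g)-F(\tilde g)\|_2\ge\beta\|g-\tilde g\|_2$. The operator $K$ maps bounded functions to Lipschitz functions, so it is compact on $C[0,P]$. Thus $DF(g_*)$ is an injective compact perturbation of an isomorphism of $C[0,P]$. It is invertible, and $F$ has an analytic local inverse near $F(g_*)=K_0g_*$.

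Put $\tilde g=F^{-1}(K_0g)$. Then $\beta\|g-\tilde g\|_2\le\|\nabla J(g)\|_2$. Since $\nabla J$ is Lipschitz in $L^2$ on the ball,
\begin{equation*}
\|\nabla J(\tilde g)\|_2\le C\|\nabla J(g)\|_2,\qquad |J(g)-J(\tilde g)|\le C\|\nabla J(g)\|_2^2 .
\end{equation*}
The function $J\circ F^{-1}$, restricted to the range of $K_0$, is analytic in finitely many variables. Its gradient at $K_0g$ is at most $C\|\nabla J(\tilde g)\|_2$ in norm. Applying the \L ojasiewicz inequality to it gives \cref{eq:LS}.

\paragraph{Summability.} Let $w$ be a bounded solution. For $s\in[0,P]$, put $w_n(s)=(-1)^nw(nP+s)$ and $g_n=\nabla L(w_n)$. Define
\begin{equation*}
\delta_n=\|w_{n+1}-w_n\|_2,\qquad \epsilon_n=\delta_{n-1}+\delta_n,\qquad e_n=\Vc_\infty-\Vc(w_n),
\end{equation*}
where $\Vc_\infty$ is the limit of $\Vc$ along the solution. Since $\Vc$ is even, \cref{eq:V-monotone} gives $e_n-e_{n+1}\ge\delta_n^2/C$.

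On $[nP,(n+2)P]$, both $w+w_-$ and $g+g_-$ are $O(\epsilon_n)$ in $L^2$. By \cref{eq:c}, $c$ varies by $O(\epsilon_n)$ on this interval. On its second half,
\begin{equation*}
c+c_-=w+w_--\int_0^P\kappa(s)\,(g+g_-)(\cdot-s)\,ds
\end{equation*}
is $O(\epsilon_n)$ in $L^2$. Hence $c=O(\epsilon_n)$ on the whole interval.

Now take $t=nP+s$ in the first half. In the integral defining $z(t)$, replace $g(t')$ by $-g(t'+P)$ for $t'<nP$. This shows that $z(t)=(-1)^nKg_n(s)+O(\epsilon_n)$. Since $w=c+z$, we get $\|\nabla J(g_n)\|_2=O(\epsilon_n)$.

The uniform limit points of $(g_n)$ form a compact set. They come from antiperiodic solutions and satisfy $J=\Vc_\infty$. Cover this set by finitely many neighborhoods on which \cref{eq:LS} holds, and take the smallest $\theta$. Together with the bound on $c$, this gives $e_n^{1-\theta}\le C\epsilon_n$ for large $n$.

If some $e_n$ vanishes, the sequence $(w_n)$ is eventually constant. Otherwise, concavity gives
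\begin{equation*}
C\bigl(e_n^\theta-e_{n+1}^\theta\bigr)\ge\frac{\delta_n^2}{\delta_{n-1}+\delta_n}\ge\frac{3\delta_n-\delta_{n-1}}{4}.
\end{equation*}
Summing shows that $\sum\delta_n<\infty$. So $w_n$ converges in $L^2$, and uniformly by equicontinuity. This completes (B1).

\subsection{Density of the Basin}
\label{app:density}

The argument follows a standard pattern for stable sets in infinite dimension; compare \citet{henry1981}. Both scalar equations have the form $\dot y=-\mu*f(y)$ with $f'>0$ and global solutions. In the logistic case, $f(y)=r(e^y-1)$, the measure $\mu$ is uniform, and $P=1$.

Let $\ell=\sup\supp\mu$. The future depends only on the last $\ell$ units of the window, and restriction to them is a continuous open map. We may therefore work in $X=C[-\ell,0]$. Let $T:X\to X$ be the time-$2P$ map. It is $C^1$, with compact derivative. Let $Z$ be the set of its fixed points at which $DT$ has an eigenvalue outside the unit circle.

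In the settings of (A3) and of the analytic case of (B3), every orbit of $T$ outside the basin converges to a point of $Z$. We show that the points with this property form a meager set. Density then follows from Baire's theorem.

\paragraph{The derivative has dense range.} The linearization along any solution is $\dot\xi=-\mu*(H\xi)$, with $H$ continuous and positive. Dense range is preserved under composition, so it suffices to treat a time step $[0,h]$ with $h<\ell$.

Take a target $\chi\in C^1[h-\ell,h]$ and extend it continuously to $[-\ell,h]$. Consider the residual $\dot\chi+\mu*(H\chi)$ on $(0,h)$. For $\gamma\in C_c(0,h)$, add $\gamma(\cdot+\ell)/H$ to the extension. This leaves the target unchanged, and it changes the residual by
\begin{equation*}
S\gamma(t)=\int\gamma(t+\sigma)\,d\check\mu(\sigma),
\end{equation*}
where $\check\mu$ is the image of $\mu$ under $s\mapsto\ell-s$.

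The adjoint of $S$ on $L^2(0,h)$ is $p\mapsto(p*\check\mu)|_{(0,h)}$. Titchmarsh's convolution theorem states that the left endpoints of supports add under convolution of nonzero compactly supported measures. Since $\supp\check\mu$ begins at $0$, the adjoint is injective. So $S$ has dense range, and the residual can be made arbitrarily small in $L^2$. By Gr\"onwall's inequality, the linearized solution with the modified history is then uniformly close to $\chi$ on $[h-\ell,h]$. Thus $D(T^n)$ has dense range at every point, for every $n$.

\paragraph{Stable sets are nowhere dense.} Fix $z\in Z$, and split $X=X_u\oplus X_c$, where $X_u\neq\{0\}$ is the unstable subspace of $DT(z)$. In suitable equivalent norms, $DT(z)$ expands $X_u$ by at least $\alpha$ and has norm at most $\beta$ on $X_c$, with $\alpha>\beta>1$. Give $X$ the maximum of the two norms.

Choose a closed ball $B_z$ about $z$ on which $T-DT(z)$ has Lipschitz constant less than $(\alpha-\beta)/2$. Suppose that two points of $B_z$ differ by a vector in the cone $\|\xi_u\|\ge\|\xi_c\|$. Then so do their images, and the unstable component grows by a factor of at least $(\alpha+\beta)/2>1$. Let $W_z$ be the closed set of points whose forward orbits stay in $B_z$. It follows that no two distinct points of $W_z$ differ by a vector in the cone.

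Suppose that $T^{-n}(W_z)$ had an interior point $\varphi$. By dense range, there is a direction $\chi$ with $D(T^n)(\varphi)\chi$ in the interior of the cone. For small $\epsilon>0$, the points $T^n(\varphi+\epsilon\chi)$ and $T^n(\varphi)$ then lie in $W_z$ and differ by a nonzero vector in the cone. This is impossible. So each $T^{-n}(W_z)$ is closed and nowhere dense.

Since $X$ is separable, the interiors of countably many balls $B_{z_i}$ cover $Z$. Every point whose orbit converges to a point of $Z$ lies in $\bigcup_{i,n}T^{-n}(W_{z_i})$, which is meager.

\end{document}
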